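\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{claim}{Claim}

\newcommand{\val}{\vec{\mathrm{s}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\SW}{\operatorname{SW}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\PoC}{\operatorname{PoC}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\title{The Price of a Small World in\\ Score-Based Social Distance Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a score-based social distance game, a scoring vector $\val=(s_1,s_2,\dots)$ specifies how much an agent values a coalition partner at each distance. The model comes in a closed version, which forbids distances above some cut-off, and an open version, which only penalizes them. We ask how much social welfare is lost when an open game with $n$ agents is restricted to coalitions of diameter at most $D$.

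For every fixed open vector with $s_2>0>s_3$, we establish a sharp threshold at $D=2\log_\lambda\log n$, where $\lambda\in(1,2]$ is an explicit algebraic number determined by $\val$. If $D\ge 2$ falls short of the threshold by a growing amount, the worst-case loss is a factor of $n^{1/2-o(1)}$, and partitions into stars give essentially the same guarantee. Once $D$ exceeds the threshold by a suitable constant, nothing is lost. We also classify all open vectors with a positive first and a negative last entry: the largest diameter of a coalition in a welfare-optimal outcome is either bounded or $2\log_\lambda\log n\pm\Oh(1)$, according to an explicit criterion. This answers a question of Ganian et al.\ (TARK 2023).
\end{abstract}

\section{Introduction}

People who form a group usually care about how well they are connected to its other members. Br\^anzei and Larson~\cite{BL11} modeled this with \emph{social distance games}, where agents are the vertices of a network and evaluate a coalition by their distances to the other members inside it. One of their arguments for the model was that it produces \emph{small worlds}: in a core partition, every coalition has diameter at most $14$. Later work studied Nash stable outcomes~\cite{BFMO19}, optimal partitions of trees~\cite{OHO19}, and more general distance weights~\cite{FKOV21}, always with utilities normalized by the size of the coalition.

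Ganian, Hamm, Knop, Roy, Schierreich and Such\'y~\cite{GHKRSS23} proposed a non-normalized model which allows distant partners to be unwelcome. Given a non-increasing \emph{scoring vector} $\val=(s_1,\dots,s_\delta)$, an agent receives $s_d$ for each partner at distance $d$. In their main model, which we call \emph{closed}, distances above $\delta$ have score $-\infty$. The small-world property then holds by definition, and their algorithm for networks of bounded treewidth uses it. They also suggested \emph{open} vectors, where all distances above $\delta$ have score $s_\delta$. For open vectors with a negative entry, they showed that individually rational coalitions still have bounded diameter, and asked whether welfare-optimal coalitions do too.

\paragraph{Our Contribution.}
We study a question that, to our knowledge, has not been raised: \emph{how much welfare does the cut-off cost?} Even if some optimal coalitions had large diameter, one might expect that discarding their few remote members would change little. A closed vector of moderate length would then be a safe substitute for an open one. To test this, we define the \emph{price of the cut-off} $\PoC(n,D)$ as the worst ratio, over networks with at most $n$ agents, between the optimal welfare and the best welfare attainable with coalitions of diameter at most $D$.

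Our first result locates, up to an additive constant, the point where the price drops to $1$. It covers every fixed open vector with $s_1>0>s_\delta$. Let $q$ be the largest distance whose score exceeds $s_\delta$. For $q\ge2$, let $\lambda>1$ solve
\[
\lambda^{-\lfloor q/2\rfloor}+\lambda^{-\lceil q/2\rceil}=1,
\qquad\text{and put}\qquad \Lambda(n)=2\log_\lambda\log n .
\]
We identify a class of \emph{expansive} vectors, described by a finite system of inequalities, which includes all such vectors with $s_2\geq 0$. The largest diameter of a coalition in an optimal outcome is $\Lambda(n)\pm\Oh(1)$ if $\val$ is expansive, and is bounded otherwise (Theorem~\ref{thm:dichotomy}). This settles the question of Ganian et al.\ for each vector; Table~\ref{tab:examples} gives examples.

\begin{table}[h]
\centering
\begin{tabular}{l|l}
Open scoring vector & Largest diameter in an optimal outcome\\ \hline
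$(1,-1,-2)$ & at most $2$\\
$(2,-1,-2)$, \ $(1,0,-1)$, \ $(1,1,-1)$ & $2\log\log n\pm\Oh(1)$\\
$(1,1,-1,-2)$ & $2\log_{\lambda}\log n\pm\Oh(1)$ with $\lambda=(1+\sqrt5)/2$\\
$(1,1,1,1,-1)$ & $4\log\log n\pm\Oh(1)$
\end{tabular}
\caption{Some instances of Theorem~\ref{thm:dichotomy}. Logarithms without a base are binary.}
\label{tab:examples}
\end{table}

Our main result shows that the remote members can be responsible for almost all of the welfare. It concerns vectors with $s_2>0>s_3$, that is, agents who welcome friends of friends and dislike everyone further away. An example is $(1,1,-1)$, a closed version of which is used in~\cite{GHKRSS23} to separate optimality from stability. For such vectors, Theorem~\ref{thm:price} yields
\[
\PoC(n,D)=
\begin{cases}
n^{1/2-o(1)} & \text{if } D\geq 2 \text{ and } \Lambda(n)-D\to\infty,\\
1 & \text{if } D\ge \Lambda(n)+K \text{ for a suitable constant } K.
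\end{cases}
\]
The upper bound in the first line is achieved by stars. In the worst case, raising the cut-off above $2$ therefore brings no polynomial improvement until the threshold is reached.

Both lower bounds rest on the following observation. An agent whom nearly everyone dislikes costs a coalition $\Oh(n)$. The agent repays this cost by shortening the distance between two groups whose sizes are a large multiple of $\sqrt n$. A population of $xn$ agents can thus support on the order of $x^2n$ intermediaries, who in turn form a population that supports intermediaries of its own. This can be repeated about $\log\log n$ times. For the main result, we attach such a structure to a random network tuned so that the contribution of the outermost intermediaries decides whether a large coalition has positive welfare.

Several ingredients have precedents. Small-world effects in strategic network formation, where agents choose edges, were studied in~\cite{EK06,JR05}. Doubly logarithmic typical distances occur in random graphs with power-law degrees, also through repeated powering~\cite{CL02,CH03}. An open vector $(s_1,s_2)$ with $s_2<0$ gives a form of correlation clustering, whose optima were related to sparsest cuts by Veldt, Gleich and Wirth~\cite{VGW18}; our criterion for expansiveness builds on that cut condition. Our diameter bound is a ball-growing argument in the spirit of~\cite{LR99}, and stars are known to give an $\Oh(\sqrt n)$-approximation for the largest subgraph of diameter two~\cite{AMS10}.

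\section{Preliminaries}

We write $[i]=\{1,\dots,i\}$. A \emph{pair} of agents is always an ordered pair of distinct agents. For vertex sets $I,I'$ of a graph, $e(I,I')$ is the number of adjacent pairs in $I\times I'$.

\paragraph{Social Distance Games.}
A \emph{network} is a simple undirected graph $G$ whose vertices are \emph{agents}. An \emph{open scoring vector} is a non-increasing integer vector $\val=(s_1,\dots,s_\delta)$. We set $\val(d)=s_d$ for $d\le\delta$ and $\val(d)=s_\delta$ for $\delta<d\le\infty$. A \emph{coalition} is a set $S$ of agents, and its welfare is
\[
w(S)=\sum_{u\in S}\ \sum_{v\in S\setminus\{u\}}\val(\dist_S(u,v)),
\]
where $\dist_S$ is the distance in $G[S]$. The inner sum is the \emph{utility} of $u$. An \emph{outcome} $\Pi$ is a partition of the agents into coalitions, and it is \emph{optimal} if it maximizes $\SW(\Pi)=\sum_{S\in\Pi}w(S)$.

Throughout, $\val$ is fixed and satisfies $s_1>0>s_\delta$; in the remaining cases, either the singletons or the connected components form an optimal outcome. We put $c=-s_\delta$ and $\sigma=s_1+c$. Splitting a disconnected coalition into its components strictly increases welfare. Hence the optimal outcomes are the same if disconnected coalitions are given welfare $-\infty$, as in~\cite{GHKRSS23}.

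\paragraph{Cut-Offs.}
Let $\OPT(G)$ be the optimal welfare. For $D\geq1$, let $\OPT_D(G)$ be the largest welfare of an outcome whose coalitions all induce subgraphs of diameter at most $D$. This is the optimum for the closed vector $(\val(1),\dots,\val(D))$. For $n\ge2$, we define
\[
\PoC(n,D)=\max_G\frac{\OPT(G)}{\OPT_D(G)},
\]
where $G$ ranges over the networks with at most $n$ agents and at least one edge.

\paragraph{Expansive Vectors.}
A \emph{drop} is an index $d$ with $\val(d)>\val(d+1)$. The largest drop is $q$. If $q\ge2$, we let $r$ be the smallest drop that is at least $2$, so that $s_2=\dots=s_r$, and we define $\lambda$ and $\Lambda(n)$ as in the Introduction. We call $\val$ \emph{expansive} if $q\ge2$ and there are positive reals $x_1,\dots,x_r$ with sum $1$ such that, with $L_i=x_1+\dots+x_i$,
\begin{equation}\label{eq:expansive}
\begin{gathered}
(s_1-s_2)x_1+s_2>0,\qquad (s_1-s_2)x_r+s_2>0,\\
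(s_1-s_2)x_ix_{i+1}+s_2L_i(1-L_i)>0\quad\text{for all } i\in[r-1].
\end{gathered}
\end{equation}
Informally, a chain of $r$ cliques with relative sizes $x_i$ should hold together and be attractive to a newcomer at either end. If $s_2\ge0$, then $q\geq 2$ and \eqref{eq:expansive} always holds. If $r=2$, then \eqref{eq:expansive} is solvable exactly when $s_1+s_2>0$.

\paragraph{Probabilistic Tools.}
We use three standard inequalities.

\begin{proposition}[\cite{McD89}, {\cite[Corollary~6]{War16}}, \cite{MU05}]\label{prop:tools}
Let $X_1,\dots,X_m$ be independent $0$--$1$ variables with mean $p$. Let $f$ be a function of them which changes by at most $c_i$ when $X_i$ is changed, and let $x>0$. Then
\begin{itemize}
\item[(a)] $\Pr[f\le \mathbb{E}f-x]\le\exp(-2x^2/\sum_ic_i^2)$;
\item[(b)] $\Pr[|f-\mathbb{E}f|\ge x]\le2\exp\bigl(-x^2/(2mpL^2+2Lx/3)\bigr)$, where $L=\max_ic_i$;
\item[(c)] $\Pr[\sum_iX_i\ge x]\le2^{-x}$ if $x\ge6mp$.
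\end{itemize}
\end{proposition}

In a random graph with at most $n$ vertices and edge probability $p$, the quantity $e(I,I')$ is at most twice a sum of at most $|I||I'|$ such variables. By (c), given non-empty sets $I,I'$ violate
\begin{equation}\label{eq:sparse}
e(I,I')\le12p|I||I'|+6(|I|+|I'|)\log n
\end{equation}
with probability at most $n^{-3(|I|+|I'|)}$. Thus, with probability $1-o(1)$, \eqref{eq:sparse} holds for all $I,I'$.

Constants in $\Oh$-notation may depend on $\val$ and on any other parameters declared fixed. The one exception is that the constant in $\Oh(\eps)$ never depends on $\eps$.

\section{Structural Properties of Optimal Outcomes}

This section contains all of our upper bounds. We begin with the vectors for which optimal coalitions are small worlds.

\begin{lemma}\label{lem:bounded}
If $\val$ is not expansive, then every coalition of an optimal outcome has diameter less than $3\sigma/c$ when $q=1$, and at most $r$ when $q\ge2$.
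\end{lemma}
\begin{proof}
Let $q=1$ and let $C$ be a coalition of an optimal outcome. Scores depend only on adjacency, so removing an agent lowers $w(C)$ by twice that agent's utility. All utilities are therefore non-negative, and every closed neighborhood in $G[C]$ has at least $c|C|/\sigma$ agents. The closed neighborhoods of every third agent on a shortest path are disjoint, which gives the bound.

Now let $q\ge2$, so that $s_2<0$. Among the outcomes that are optimal for the open vector $(s_1,s_2)$, choose $\Pi$ with the most coalitions. Under $(s_1,s_2)$, the total score across every cut of every $C\in\Pi$ is strictly positive; in particular, $G[C]$ is connected. Suppose that some agent of $C$ is at distance more than $r$ from $u\in C$. For $0\le i\le r$, let $n_i$ agents of $C$ be at distance $i$ from $u$, and let $n_{r+1}\geq1$ count the rest. Cutting after distance $i$ gives
\[
(s_1-s_2)n_in_{i+1}+s_2(n_0+\dots+n_i)(n_{i+1}+\dots+n_{r+1})>0\qquad(0\le i\le r).
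\]
Divide the first inequality by $n_0$ and the last by $n_{r+1}$. Since $s_2<0$, all inequalities stay true when the remaining occurrences of $n_0$ and $n_{r+1}$ are replaced by $0$. Then $x_i=n_i/(n_1+\dots+n_r)$ solves \eqref{eq:expansive}, a contradiction.

So all coalitions of $\Pi$ have diameter at most $r$, and $\Pi$ has the same welfare under both vectors. The vectors agree up to distance $r$, and $\val$ is strictly smaller beyond it. Hence, under $\val$, every outcome with a coalition of diameter above $r$ is strictly worse than $\Pi$.
\end{proof}

Next, we show that balls in an optimal coalition reach linear size very quickly. This is where the constant $\lambda$ comes from.

\begin{lemma}\label{lem:upper}
If $q\ge2$, then in a network with at most $n$ agents every coalition of an optimal outcome has diameter at most $\Lambda(n)+\Oh(1)$.
\end{lemma}
\begin{proof}
Let $C$ be such a coalition, $k=|C|$, and let $u,v\in C$ realize its diameter $D$. All distances are taken in $G[C]$. Let $B_i$ be the ball of radius $i$ around $u$ and $z_i=|B_i|/k$. Let $P_i$ be the number of pairs joined by a path of length at most $q$ that uses an edge leaving $B_i$.

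Each score equals $-c$ plus a bonus in $[0,\sigma]$, and the bonus vanishes at distances above $q$. Splitting $C$ into $B_i$ and $C\setminus B_i$ saves $c$ for each separated pair, and only the pairs counted by $P_i$ can lose any bonus. By optimality,
\begin{equation}\label{eq:cut}
2c\,z_i(1-z_i)k^2\le\sigma P_i .
\end{equation}
Each path in the definition of $P_i$ meets $B_i$, so $P_i\le k^2\sum_{j=0}^qz_{i+j}z_{i+q-j}$. Put $\xi=c/(4q\sigma)$ and $y_i=\log(4\xi/z_i)$. If $z_{i+q}\le\xi$, then $2c(1-z_i)-2\sigma z_{i+q}\ge c$. Moving the terms $j=0$ and $j=q$ to the left in \eqref{eq:cut} gives $cz_i\le q\sigma\max_{0<j<q}z_{i+j}z_{i+q-j}$, that is,
\begin{equation}\label{eq:rec}
y_i\ge\min_{0<j<q}(y_{i+j}+y_{i+q-j}).
\end{equation}

Let $I$ be the first index with $z_I>\xi$. We show by downward induction that $y_i\ge\lambda^{I-q-1-i}$ for all $i<I$. If $i+q\ge I$, this holds because $y_i\ge2$. Otherwise it follows from \eqref{eq:rec}, since by convexity
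\[
\lambda^{-j}+\lambda^{-(q-j)}\ge\lambda^{-\lfloor q/2\rfloor}+\lambda^{-\lceil q/2\rceil}=1.
\]
As $y_0\le\log n$, we obtain $I\le m:=\lceil\log_\lambda\log n\rceil+q+1$. So the ball of radius $m$ around $u$ has more than $\xi k$ agents, and by symmetry so does the one around $v$.

For $m\le i<D-m$, both $z_i$ and $1-z_i$ therefore exceed $\xi$. Every pair counted by $P_i$ consists of agents whose distance from $u$ lies between $i-q+1$ and $i+q$. By \eqref{eq:cut}, these $2q$ layers contain at least $\xi k\sqrt{2c/\sigma}$ agents. Summing over $i$ gives $(D-2m)\,\xi\sqrt{2c/\sigma}\le2q$, and so $D\le2m+\Oh(1)$.
\end{proof}

Finally, we bound the loss incurred by breaking an optimal outcome into stars. By a \emph{star} we mean a coalition in which one agent is adjacent to all others.

\begin{lemma}\label{lem:stars}
If $s_2>0>s_3$, then every network $G$ with at most $n$ agents has a partition into stars with welfare $\Omega(\OPT(G)/\sqrt n)$.
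\end{lemma}
\begin{proof}
Let $C$ be a coalition of an optimal outcome with $k\ge2$ agents. Since $w(C)\le s_1k^2$, it suffices to find disjoint stars in $C$ with total welfare $\Omega(k^{3/2})$ and leave the other agents alone. As $w(C)\ge0$ and $s_3<0$, at least $2\beta k^2$ pairs are at distance at most $2$ in $G[C]$, for a constant $\beta>0$. If $\beta k^2$ of them are adjacent, a single star has welfare $\Omega(k^2)$.

Otherwise, label each agent a \emph{center} or a \emph{leaf} uniformly at random. For some labeling, at least $\beta k^2/8$ pairs of leaves have a common neighbor that is a center. While some unused center has at least $\sqrt{\beta k}/4$ unused neighboring leaves, form a star from the center and all these leaves. At the end, at most $k\cdot\beta k/16$ of the above pairs consist of two unused leaves. Hence at least $\beta k/32$ leaves were used. Each has utility at least $s_2\sqrt{\beta k}/4$, and no utility is negative.
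\end{proof}

\section{The Price of a Cut-Off}

\subsection{Attaching Long Tails}

Both lower bounds use one construction, which attaches two long tails to a given network. Property (T3) below says that the new agents pay for themselves. Property (T4), needed only for Theorem~\ref{thm:price}, prevents them from forming large profitable coalitions on their own.

\begin{lemma}\label{lem:tails}
Suppose $q\ge2$ and let $J=2^{q+2}\lceil q/2\rceil$. Fix $\varphi\in(0,1]$ and $\zeta\in(0,1/4]$, fix $\eps>0$ sufficiently small in terms of $\val$ and $\varphi$, and let $n$ be sufficiently large. Let $H$ be a network containing disjoint sets $A_1,A_1',\dots,A_J,A_J'$ of $\lfloor\eps n\rfloor$ agents each. Call their union $A$ and its members \emph{anchors}. Assume that
\begin{itemize}
\item[(A1)] for each $j$, at least a $\varphi$-fraction of the pairs in $A_j\times A_j'$ are at distance more than $r$ in $H$;
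\item[(A2)] if $r\ge3$, then $A$ is independent and any two anchors from the same set have a common neighbor.
\end{itemize}
Then $H$ can be extended to a network $G$ by adding a set $T$ of agents and some \emph{new} edges, each with one end in $T$ and the other in $T\cup A$, so that the following hold.
\begin{itemize}
\item[(T1)] $|T|\le\eps n$. Every agent has $\Oh(\sqrt n)$ new edges, and every anchor has at most $\eps\sqrt n$.
\item[(T2)] There are $T_1,T_2\subseteq T$ of size at least $n^{1-\zeta}$ whose distance in $G$ is at least $\Lambda(n)-\Oh(1)$.
\item[(T3)] For every coalition $S$, at least $4cn|T\setminus S|-\Oh(\eps)n|A\setminus S|$ pairs $(u,v)$ in $S\cap(T\cup A)$ satisfy $\val(\dist_S(u,v))\le\val(\dist_{T\cup A}(u,v))-1$.
\item[(T4)] For every coalition $S$, at most $\Oh(\eps)|S|^2+\Oh(\sqrt n\log n)|S|$ pairs in $S$ are joined by a path consisting of two new edges.
\end{itemize}
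\end{lemma}
\begin{proof}
Put $a=\lfloor q/2\rfloor$ and $b=\lceil q/2\rceil$.

\smallskip\noindent\emph{The blueprint.}
We first define an auxiliary graph whose nodes are called \emph{classes}. The sets $A_j$ and $A_j'$ are the \emph{anchor classes}. Every other class has two \emph{parents} and is joined to them by a \emph{first} and a \emph{second arm}, each with a prescribed length. The two parents are each other's \emph{partners}.

The blueprint has two disjoint isomorphic components. Each has a class $(i,j)$ for every \emph{level} $0\le i\le h$ and \emph{color} $j\in[4]$, where $h$ is fixed below.
\begin{itemize}
\item For $i<b$, the class $(i,j)$ is the root of its own complete binary tree of ancestors, of depth $q$. In these trees, first arms have length $\lfloor r/2\rfloor$ and second arms have length $\lceil r/2\rceil$. The $8b\cdot2^q=2J$ leaves of all the trees are the anchor classes, arranged so that the two sets in each instance of (A1) are partners.
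\item For $i\ge b$, the parents of $(i,j)$ are $(i-a,1)$ and $(i-b,2)$ if $j$ is odd, and $(i-a,3)$ and $(i-b,4)$ if $j$ is even. The first arm leads to the parent of odd color and has length $a$; the second has length $b$.
\end{itemize}
Every class has at most one partner, and all arms have length at least $\lfloor r/2\rfloor$.

\smallskip\noindent\emph{Sizes.}
Let $g=\lceil\sqrt{32cqn/\varphi}\,\rceil\ge\sqrt n$. Each class $X$ will contain $m_X$ disjoint \emph{groups} of $g$ agents, its \emph{members}. In an anchor class we take $m_X=\lfloor|X|/g\rfloor$ arbitrary groups. For a class $Z$ with parents $X,Y$ we set
\[
m_Z=\Bigl\lfloor\frac{\varphi\eps^3m_Xm_Y}{8g}\Bigr\rfloor .
\]
By induction, every class has at most $\eps n/g\le\eps g$ groups, and $m_Z\le\eps^4\min\{m_X,m_Y\}$.

For a lower bound, put $y_X=\log\bigl(16g/(\varphi\eps^3m_X)\bigr)$. If $y_X+y_Y\le\zeta\log n$, then the number being rounded is at least $1$, so rounding loses at most a factor $2$ and $y_Z\le y_X+y_Y$. Anchor classes have $y_X=\Oh(1)$, so all classes in the trees have $y_X\le y^*$ for a constant $y^*$. Let $h$ be the largest integer with $y^*\lambda^h\le\zeta\log n$; then $2h\ge\Lambda(n)-\Oh(1)$. Since $\lambda^{i-a}+\lambda^{i-b}=\lambda^i$, induction gives $y_X\le y^*\lambda^i$ on every level $i\le h$. Consequently, every class satisfies
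\begin{equation}\label{eq:size}
m_X\ge gn^{-\zeta}\ge n^{1/4}\qquad\text{and}\qquad gm_X\ge n^{1-\zeta}.
\end{equation}

\smallskip\noindent\emph{Connectors.}
For a class $Z$ with parents $X,Y$, we declare some pairs $(F,F')$ of a group of $X$ and a group of $Y$ \emph{admissible}.
\begin{itemize}
\item If $X,Y$ are anchor classes, $(F,F')$ is admissible if at least $\varphi g^2/2$ pairs in $F\times F'$ are at distance more than $r$ in $H$.
\item If $Z$ is any other class in a tree, all pairs of groups are admissible.
\item If $Z$ is on a level $i\geq b$, it shares its parents with one other class. We divide the pairs of groups between the two as evenly as possible.
\end{itemize}
In each case there are at least $\varphi m_Xm_Y/4$ admissible pairs; in the first case this follows from (A1) by averaging.

Let $R$ be a random graph with edge probability $\eps$ that has one vertex for each group. A group of $Z$ forms a triangle of $R$ with at least $\varphi\eps^3m_Xm_Y/4\ge2gm_Z$ admissible pairs in expectation. Apply Proposition~\ref{prop:tools}(a) with $\sum c_i^2\le m_Xm_Y(m_X+m_Y+1)$. By \eqref{eq:size}, the probability of having fewer than $gm_Z$ such triangles is $\exp(-\Omega(n^{1/4}))$. We may thus fix $R$ so that this happens for no group and \eqref{eq:sparse} holds with $p=\eps$.

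Now greedily assign distinct admissible pairs to the $gm_Z$ members of $Z$, so that the pair $(F,F')$ of a member $z$ forms a triangle of $R$ with the group of $z$. Let the arms of $Z$ have lengths $\ell_1,\ell_2$, and let $\ell=\ell_1+\ell_2\in\{r,q\}$. The \emph{connector} of $z$ is a path on $\ell-1$ new agents, of which $z$ is the $\ell_1$-th. It is \emph{attached} to $F$ and $F'$: its first agent is joined to all of $F$ and its last agent to all of $F'$. The set $T$ consists of the agents of all connectors, and this completes $G$.

At most one connector is attached to any two given groups. Hence at most $\eps n/g$ connectors are attached to any one group. We say that a connector \emph{serves} the pairs in $F\times F'$, except that for groups of anchors it serves only the pairs at distance more than $r$ in $H$. Each connector serves at least $\varphi g^2/2$ pairs, and no pair is served twice.

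\begin{claim}
If a connector with $\ell-1$ agents serves $(u,v)$, then every $u$--$v$ path of length at most $\ell$ in $G$ contains the entire connector.
\end{claim}

To prove the claim, observe that a path between members of classes decomposes into segments of three kinds:
\begin{itemize}
\item a traversal of an arm, from a member $z$ along its connector to a member of a parent class or in reverse, whose length is that of the arm;
\item two new edges joining two members of the same group;
\item a \emph{jump}, that is, a path in $H$ between two anchors.
\end{itemize}
A path without jumps therefore projects to a walk in the blueprint of no greater length. Let the connector belong to a class $Z$ with parents $X\ni u$ and $Y\ni v$, and let $P$ be a $u$--$v$ path of length at most $\ell$. It suffices to show that $P$ traverses both arms of a class whose parents are $X$ and $Y$. Indeed, these use up the whole length of $P$, so $P$ runs through the unique connector attached to the groups of $u$ and $v$.

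\emph{Case 1: $X$ and $Y$ are anchor classes.} Consider the subpaths of $P$ whose ends are anchors and whose non-empty interior lies in $T$. There is at least one, since $\dist_H(u,v)>r$, and each has length at least $2$. If one of them joins partner classes, it traverses both arms of their child and is all of $P$, as required. None joins two other distinct classes, as this takes at least four arms and $4\lfloor r/2\rfloor>r$. So suppose that each returns to the class where it started. For $r=2$ such a subpath would be all of $P$, which is impossible. For $r\ge3$, (A2) lets us replace each by two edges of $H$, contradicting $\dist_H(u,v)>r$.

\emph{Case 2: $Z$ is any other class in a tree.} A path with a jump has length at least $2\lfloor r/2\rfloor+1$, and by (A2) at least $2\lfloor r/2\rfloor+2$ if $r\ge3$. This exceeds $r$, so $P$ has no jump. Each arm of $Z$ separates $X$ from $Y$ in the blueprint, so $P$ traverses both.

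\emph{Case 3: $Z$ is on a level $i\ge b$.} Here $X$ has odd color and level $i-a$, while $Y$ has even color and level $i-b$. Both are at least $q$ arms away from the anchor classes, so $P$ has no jump. Its projection contains a simple $X$--$Y$ path $Q$ of length at most $q$. As the trees are pendant, $Q$ uses none of their arms, so each arm of $Q$ changes the level by exactly its length. The levels of $X$ and $Y$ differ by $b-a\le1$.
\begin{itemize}
\item If $Q$ has one arm, then $a=1$, $b=2$, and it is the first arm of $X$. This is impossible, since $Y$ has even color.
\item If $Q$ has two arms, its middle class is a common parent or a common child. Classes of odd and even color have no common parent, and a common child is what we need.
\item If $Q$ has at least three arms, then $3a\le q$. This forces $q=3$, and $Q$ consists of three first arms. From $Y$, the only first arm leads to $(i-3,3)$, and the next two arms must both increase the level. But the children of $(i-3,3)$ have even color, so no first arm joins them to a higher level.
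\end{itemize}
This proves the claim, and it remains to verify the four properties.

\smallskip\noindent\emph{(T1) and (T2).}
We have $|T|\le q\sum_Zgm_Z$, summed over the non-anchor classes. Since $m_Z\le\eps^4\min\{m_X,m_Y\}$, this is at most $\eps^5n$ times a constant depending only on $q$, and so at most $\eps n$. An anchor has at most $\eps n/g\le\eps\sqrt n$ new edges, and any other agent at most $2g+\eps n/g$. Let $T_1,T_2$ be the members of the two classes $(h,1)$; they are large enough by \eqref{eq:size}. A path between them must make a jump, and both sets are at distance at least $h-b+q\ge h$ from the anchors.

\smallskip\noindent\emph{(T3).}
Call a connector \emph{broken} if it is not contained in $S$, and a group \emph{damaged} if more than $\varphi g/8$ of its members lie outside $S$. Let $\beta\ge|T\setminus S|/q$ be the number of broken connectors, and let $\beta_0$ of them be attached to two undamaged groups. At most $\beta+|A\setminus S|$ group members lie outside $S$, and at most $\eps g$ connectors are attached to each damaged group. Hence
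\[
\beta-\beta_0\le\frac{8\eps}{\varphi}\bigl(\beta+|A\setminus S|\bigr),
\qquad\text{and so}\qquad
\beta_0\ge\frac{|T\setminus S|}{2q}-\frac{8\eps}{\varphi}|A\setminus S|
\]
for $\eps\le\varphi/16$. Each of these $\beta_0$ connectors serves at least $\varphi g^2/4\ge8cqn$ pairs inside $S$. By the claim, such a pair has $\dist_S(u,v)>\ell\ge\dist_{T\cup A}(u,v)$. Since $\ell$ is a drop, (T3) follows.

\smallskip\noindent\emph{(T4).}
Label each anchor with its group, if it has one. Label each agent of the connector of $z$ with three groups: the group of $z$ and the two groups to which the connector is attached. The ends of a new edge share a label, and the labels of one agent are pairwise adjacent in $R$. So the ends of a path of two new edges have labels that are equal or adjacent in $R$.

Let $n_F$ be the number of agents in $S$ with label $F$. Then $n_F\le3qg$ and $\sum_Fn_F\le3|S|$, so $\sum_Fn_F^2\le9qg|S|$. Form independent random sets $I,I'$ by including each $F$ with probability $n_F/(3qg)$. Taking expectations in \eqref{eq:sparse} gives
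\[
\sum_{(F,F')\text{ adjacent in }R}n_Fn_{F'}\le108\eps|S|^2+108qg|S|\log n .
\]
Together, the two bounds give (T4).
\end{proof}

\subsection{A Dichotomy for the Diameter}

To use Lemma~\ref{lem:tails}, we need a network in which anchors at distance more than $r$ are worth keeping in one coalition. Condition~\eqref{eq:expansive} provides one.

\begin{theorem}\label{thm:dichotomy}
For every open scoring vector $\val$ with $s_1>0>s_\delta$, there is a constant $K$ such that the following holds for all $n\geq2$.
\begin{itemize}
\item[(i)] If $\val$ is not expansive, every coalition of an optimal outcome has diameter at most $K$. In particular, $\PoC(n,D)=1$ for $D\ge K$.
\item[(ii)] If $\val$ is expansive, every coalition of an optimal outcome in a network with at most $n$ agents has diameter at most $\Lambda(n)+K$. Moreover, some such network has diameter at least $\Lambda(n)-K$ and has the grand coalition as its unique optimal outcome. In particular, $\PoC(n,D)=1$ for $D\ge\Lambda(n)+K$, and $\PoC(n,D)>1$ for $1\le D<\Lambda(n)-K$.
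\end{itemize}
\end{theorem}
\begin{proof}
The upper bounds are Lemmas~\ref{lem:bounded} and~\ref{lem:upper}. For the lower bound, it suffices to construct a network with at most $2n$ agents for every large $n$, since $\Lambda(2n)=\Lambda(n)+\Oh(1)$.

As the inequalities \eqref{eq:expansive} are strict, there is a constant $\eta\in(0,s_1)$ with the following property. For all large $n$, the system obtained by replacing $(s_1,s_2)$ with $(s_1-\eta,s_2-\eta)$ has a solution in which each $x_in$ is an integer. Let the \emph{core} $U$ consist of cliques $U_1,\dots,U_r$ with $|U_i|=x_in$, where consecutive cliques are completely joined. Add an independent set of anchors, joining each $A_j$ completely to $U_1$ and each $A_j'$ completely to $U_r$. This network satisfies (A1) with $\varphi=1$, as well as (A2). Let $G$ be given by Lemma~\ref{lem:tails} with $\zeta=1/4$ and a small constant $\eps$. Then $|A\cup T|=\Oh(\eps)n$, and $G$ has the required diameter by (T2).

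Every anchor is adjacent to all of $U_1$ or all of $U_r$, and is within distance $r$ of the whole core. The first two inequalities of the system thus give
\begin{equation}\label{eq:anchor}
\sum_{u\in U}\val(\dist_G(v,u))\ge\eta n\qquad\text{for all }v\in A.
\end{equation}
We also claim that
\begin{equation}\label{eq:core}
\sum_{u\in X,\ v\in U\setminus X}\bigl(\val(\dist_G(u,v))-\eta\bigr)\ge0\qquad\text{for all }X\subseteq U.
\end{equation}
All scores inside $U$ are at least $s_2$, so we may assume $s_2<\eta$. Choose one agent from each clique uniformly and independently, and let $\pi_{ij}$ be the probability that $X$ separates the agents chosen from $U_i$ and $U_j$. For $i<j$ we have $\pi_{ij}\le\sum_{i\le k<j}\pi_{k,k+1}$. So at most $n^2\sum_kL_k(1-L_k)\pi_{k,k+1}$ terms of \eqref{eq:core} involve two different cliques, and $n^2\sum_kx_kx_{k+1}\pi_{k,k+1}$ of those involve adjacent agents. Terms within one clique are positive. The sum is therefore at least
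\[
n^2\sum_{k=1}^{r-1}\pi_{k,k+1}\bigl((s_1-s_2)x_kx_{k+1}+(s_2-\eta)L_k(1-L_k)\bigr)\ge0 .
\]

Now let $\Pi$ be any outcome, and let $C\in\Pi$ contain the most core agents. Put $\mu=|U\setminus C|$, $\alpha=|A\setminus C|$ and $\tau=|T\setminus C|$. When we pass from $\Pi$ to the grand coalition, a pair $(u,v)$ separated by $\Pi$ gains $\val(\dist_G(u,v))$, and every other pair gains at least $0$. We sum these gains over three kinds of pairs.
\begin{itemize}
\item By \eqref{eq:core}, pairs inside $U$ gain at least $\eta\sum_{P\in\Pi}|U\cap P|\,|U\setminus P|\ge\eta n\mu$.
\item An agent in $C$ is separated from at most $\mu$ core agents, and an agent outside $C$ from all but at most $\mu$. By \eqref{eq:anchor}, pairs with exactly one agent in $U$ gain at least $2(\eta n\alpha-cn\tau-\sigma\mu|A\cup T|)$.
\item Inside $A\cup T$, at most $2(\alpha+\tau)|A\cup T|$ pairs are separated, and each gains at least $-c$. By (T3), the pairs inside $C\cap(A\cup T)$ gain at least $4cn\tau-\Oh(\eps)n\alpha$.
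\end{itemize}
The total gain is at least $n(\eta\mu+2\eta\alpha+2c\tau)-\Oh(\eps)n(\mu+\alpha+\tau)$. For small $\eps$ this is positive unless $\mu=\alpha=\tau=0$, that is, unless $C$ is the grand coalition.
\end{proof}

\subsection{A Sharp Threshold}

In the network just constructed, the core has high welfare even without the tails. To make a cut-off expensive, we replace the core with a sparse random network. The fraction of pairs at distance two in a large coalition is then essentially determined by its size, and grows with it.

\begin{lemma}\label{lem:base}
Fix $\nu,\vartheta>0$, and put $p=\sqrt{\nu/n}$ and $\psi(x)=1-e^{-\nu x/n}$. For every large $n$, there is a network $H$ with $n$ agents and maximum degree at most $2pn$ which satisfies \eqref{eq:sparse} and has the following properties for all sets $S,U,U'$ of agents.
\begin{itemize}
\item[(H1)] At most $576p^2|S|^3+\Oh(\sqrt n\log n)|S|$ pairs in $S$ have a common neighbor in $S$.
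\item[(H2)] The number of pairs in $U\times U'$ with a common neighbor in $S$ is $\psi(|S|)|U||U'|\pm\Oh(n^{1.8})$.
\item[(H3)] If $|S|\ge\vartheta n$, all but $\Oh(n^{1.8})$ pairs in $S$ are at distance at most $3$ in $H[S]$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $H$ be a random graph with edge probability $p$. By Chernoff's bound, the degree condition fails with probability $\exp(-\Omega(\sqrt n))$. With probability $1-o(1)$, \eqref{eq:sparse} holds and any two disjoint sets $U,U'$ with $|U||U'|\ge n^{1.6}$ are joined by an edge; the latter fails with probability at most $4^n\exp(-pn^{1.6})$.

For (H1), let $I$ consist of the agents of $S$ with more than $24p|S|$ neighbors in $S$. By \eqref{eq:sparse}, $e(I,S)\le e(I,S)/2+12|S|\log n$. So the squared degrees in $H[S]$ sum to at most $(24p|S|)^2|S|+2pn\cdot24|S|\log n$.

For (H2), fix $S,U,U'$ and let $f(H)$ be the number in question. A given pair has a common neighbor in $S$ with probability $\psi(|S|)\pm\Oh(1/n)$, so $\mathbb{E}f=\psi(|S|)|U||U'|\pm\Oh(n)$. Let $\mathcal D$ be the family of graphs on these agents with maximum degree at most $2pn$. It is closed under edge deletion, and deleting an edge from one of its graphs changes $f$ by at most $L=8pn$. Hence the standard Lipschitz extension
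\[
\tilde f(H)=\min_{H'\in\mathcal D}\bigl(f(H')+L\,|E(H)\triangle E(H')|\bigr)
\]
agrees with $f$ on $\mathcal D$, and changing one edge changes it by at most $L$. Both functions are polynomially bounded, so $\mathbb{E}\tilde f=\mathbb{E}f\pm o(1)$. By Proposition~\ref{prop:tools}(b), $\tilde f$ deviates from its mean by $n^{1.8}$ or more with probability $\exp(-\Omega(n^{1.1}))$. A union bound over the $8^n$ triples $S,U,U'$ gives (H2).

For (H3), let $W_u$ be the set of agents in $S\setminus\{u\}$ that have a common neighbor with $u$ in $S$. Let $U$ consist of those $u\in S$ with $|W_u|<\psi(|S|)|S|/2$. Applying (H2) with $U'=S$ shows $|U|=\Oh(n^{0.8})$. For $u\in S\setminus U$ we have $|W_u|=\Omega(n)$. The agents at distance more than $3$ from $u$ in $H[S]$ lie outside $W_u$ and have no edge to it, so there are $\Oh(n^{0.6})$ of them.
\end{proof}

We can now prove our main result.

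\begin{theorem}\label{thm:price}
Let $\val$ be a fixed open scoring vector with $s_2>0>s_3$.
\begin{itemize}
\item[(i)] $\PoC(n,D)=\Oh(\sqrt n)$ for all $D\ge2$.
\item[(ii)] For every $\gamma>0$ there is a constant $K_\gamma$ such that $\PoC(n,D)\ge n^{1/2-\gamma}$ whenever $1\le D\le\Lambda(n)-K_\gamma$.
\item[(iii)] There is a constant $K$ such that $\PoC(n,D)=1$ whenever $D\ge\Lambda(n)+K$.
\end{itemize}
\end{theorem}
\begin{proof}
Parts (i) and (iii) follow from Lemmas~\ref{lem:stars} and~\ref{lem:upper}. For (ii), it again suffices to construct a network with at most $2n$ agents for every large $n$.

Here $r=2$. Put $t=s_2-s_3$ and $\rho=-s_3/t\in(0,1)$, so that $s_2=t(1-\rho)$ and $s_3=-t\rho$. Choose $\nu$ with $1-e^{-\nu}=(1+\rho)/2$, and $\vartheta\in(0,1)$ with $576\nu\vartheta\le\rho/4$. Take $H$ from Lemma~\ref{lem:base} and choose the sets of anchors arbitrarily. By (H2) and the degree bound, (A1) holds with $\varphi=(1-\rho)/3$, while (A2) is vacuous. Let $G$ be given by Lemma~\ref{lem:tails} with $\zeta=\min\{\gamma/3,1/10\}$ and a sufficiently small constant $\eps$. For a coalition $S$ of $G$, write $S_H=S\setminus T$. Call $S$ \emph{small} if $|S_H|\le\vartheta n$, and \emph{large} otherwise.

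\smallskip\noindent\emph{Small coalitions.}
We count the pairs at distance at most $2$ in a small coalition $S$. There are $\Oh(\sqrt n)|S|$ adjacent pairs. Pairs joined by two edges of $H$ are bounded by (H1), and pairs joined by two new edges by (T4). A path with one edge of each kind has an anchor in the middle. By (T1) and \eqref{eq:sparse}, such paths account for at most
\[
2\eps\sqrt n\cdot e(S_H,S_H)\le\Oh(\eps)|S|^2+\Oh(\sqrt n\log n)|S|
\]
pairs. For small $\eps$, the total is at most $\frac{\rho}{2}|S|^2+\Oh(\sqrt n\log n)|S|$. All other pairs score at most $-t\rho$, so
\begin{equation}\label{eq:small}
w(S)\le-\tfrac{t\rho}{2}|S|^2+\Oh(\sqrt n\log n)|S|\qquad\text{for every small }S.
\end{equation}

\smallskip\noindent\emph{Large coalitions.}
Call a pair \emph{inner} if both agents lie in $H$ and at least one is not an anchor, and \emph{outer} otherwise. There are $\Oh(\eps)n^2$ outer pairs. Let $M(S)$ be the number of inner pairs in $S$, and let $w_{\mathrm{in}}(S)$ be their contribution to $w(S)$. If $S$ is large, then $M(S)\ge\vartheta^2n^2/2$. No path of length at most $2$ between the agents of an inner pair uses a new edge. Apply (H2) to $S_H$, once with $U=U'=S_H$ and once with $U=U'=S\cap A$, and subtract. Together with (H3) and the degree bound, this gives
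\begin{equation}\label{eq:large}
w_{\mathrm{in}}(S)=t\bigl(\psi(|S_H|)-\rho\bigr)M(S)\pm\Oh(n^{1.8})\qquad\text{for every large }S.
\end{equation}

\smallskip\noindent\emph{Tuning the network.}
Since $\psi(n)=(1+\rho)/2$, the grand coalition of $G$ has welfare $\Omega(n^2)$ by \eqref{eq:large}. We now delete non-anchor agents of $H$ one at a time. As long as the current coalition is large, there are at least $\vartheta n/2$ candidates. Fix a shortest path for each pair at distance at most $q$. These paths have $\Oh(n^2)$ interior vertices in total, so some candidate is interior to only $\Oh(n)$ of them. We delete that candidate, which changes the welfare by $\Oh(n)$.

By \eqref{eq:small}, the welfare is negative when the coalition first becomes small. So at some point we have a large coalition $N\supseteq T\cup A$ with
\begin{equation}\label{eq:tuned}
n^{2-2\zeta}\le w(N)\le2n^{2-2\zeta}.
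\end{equation}
Our network is $G[N]$. Since $w_{\mathrm{in}}(N)=w(N)\pm\Oh(\eps)n^2$, \eqref{eq:large} implies $|\psi(|N_H|)-\rho|=\Oh(\eps)$.

\smallskip\noindent\emph{The effect of a cut-off.}
Let $S\subseteq N$ be large, and put $\mu=|N_H\setminus S|$ and $\tau=|T\setminus S|$. We have $0\le M(N)-M(S)\le2n\mu$, and the derivative of $\psi$ on $[0,n]$ is at least $\nu e^{-\nu}/n$. With $\eta=t\nu e^{-\nu}\vartheta^2/2$, \eqref{eq:large} yields
\begin{align*}
w_{\mathrm{in}}(N)-w_{\mathrm{in}}(S)
&=t\bigl(\psi(|N_H|)-\psi(|S_H|)\bigr)M(S)\\
&\qquad+t\bigl(\psi(|N_H|)-\rho\bigr)\bigl(M(N)-M(S)\bigr)\pm\Oh(n^{1.8})\\
&\ge\eta n\mu-\Oh(\eps)n\mu-\Oh(n^{1.8}).
\end{align*}
At most $2\tau|N|+2\mu|A\cup T|$ outer pairs of $N$ are not contained in $S$, and each scores at least $-c$ in $N$. The outer pairs inside $S$ score at least as much in $N$ as in $S$, and by (T3) they score at least $4cn\tau-\Oh(\eps)n\mu$ more in total. Since $|N|\le(1+\eps)n$, for small $\eps$ we obtain
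\[
w(N)-w(S)\ge cn\tau-\Oh(n^{1.8}).
\]

Let $D$ be smaller than the distance between the sets $T_1,T_2$ of (T2). If $S$ has diameter at most $D$, it is disjoint from one of them, and so $\tau\ge n^{1-\zeta}$. By \eqref{eq:tuned},
\[
w(S)\le2n^{2-2\zeta}-cn^{2-\zeta}+\Oh(n^{1.8})<0 .
\]
Thus every large coalition of diameter at most $D$ in $G[N]$ has negative welfare. Summing \eqref{eq:small} over the small coalitions of an outcome gives $\OPT_D(G[N])=\Oh(n^{3/2}\log n)$, whereas $\OPT(G[N])\ge n^{2-2\zeta}$. The ratio is $\Omega(n^{1/2-2\zeta}/\log n)$. As $2\zeta<\gamma$, this proves (ii) for large $n$, and enlarging $K_\gamma$ makes the statement vacuous for the remaining $n$.
\end{proof}

\section{Conclusions and Future Research Directions}

We compared the open and closed versions of score-based social distance games by the welfare they can achieve. For a non-expansive vector, some fixed cut-off loses nothing. For an expansive vector, the smallest cut-off that is always lossless is $\Lambda(n)\pm\Oh(1)$, whose leading term depends only on the last drop of the vector. When $s_2>0>s_3$, every fixed cut-off $D\geq2$ loses a factor of $n^{1/2-o(1)}$ in the worst case.

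For the other expansive vectors, we have located the point where the loss disappears but have not determined its size below that point. The vectors $(1,0,-1)$ and $(1,1,1,-1)$ are natural next cases. It would be particularly interesting to know whether some expansive vector has a bounded price for a fixed cut-off.

Our constructions are also finely tuned and need very many agents. One may ask on which restricted classes of networks, such as planar ones, a fixed cut-off retains a constant fraction of the optimal welfare.

\begin{thebibliography}{99}\small

\bibitem{AMS10} Y. Asahiro, E. Miyano and K. Samizo. Approximating maximum diameter-bounded subgraphs. In \emph{Proc.\ LATIN}, 2010.

\bibitem{BFMO19} A. Balliu, M. Flammini, G. Melideo and D. Olivetti. On non-cooperativeness in social distance games. \emph{Journal of Artificial Intelligence Research} 66:625--653, 2019.

\bibitem{BL11} S. Br\^anzei and K. Larson. Social distance games. In \emph{Proc.\ IJCAI}, 2011.

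\bibitem{CL02} F. Chung and L. Lu. The average distances in random graphs with given expected degrees. \emph{Proceedings of the National Academy of Sciences} 99, 2002.

\bibitem{CH03} R. Cohen and S. Havlin. Scale-free networks are ultrasmall. \emph{Physical Review Letters} 90:058701, 2003.

\bibitem{EK06} E. Even-Dar and M. Kearns. A small world threshold for economic network formation. In \emph{Proc.\ NIPS}, 2006.

\bibitem{FKOV21} M. Flammini, B. Kodric, M. Olsen and G. Varricchio. Distance hedonic games. In \emph{Proc.\ SOFSEM}, 2021.

\bibitem{GHKRSS23} R. Ganian, T. Hamm, D. Knop, S. Roy, \v{S}. Schierreich and O. Such\'y. Maximizing social welfare in score-based social distance games. In \emph{Proc.\ TARK 2023}, EPTCS 379:272--286. Full version: arXiv:2312.07632.

\bibitem{JR05} M. O. Jackson and B. W. Rogers. The economics of small worlds. \emph{Journal of the European Economic Association} 3, 2005.

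\bibitem{LR99} T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{Journal of the ACM} 46, 1999.

\bibitem{McD89} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, Cambridge University Press, 1989.

\bibitem{MU05} M. Mitzenmacher and E. Upfal. \emph{Probability and Computing}. Cambridge University Press, 2005.

\bibitem{OHO19} M. Okubo, T. Hanaka and H. Ono. Optimal partition of a tree with social distance. In \emph{Proc.\ WALCOM}, 2019. arXiv:1809.03392.

\bibitem{VGW18} N. Veldt, D. F. Gleich and A. Wirth. Unifying sparsest cut, cluster deletion, and modularity clustering objectives with correlation clustering. arXiv:1712.05825. A shorter version appeared in \emph{Proc.\ The Web Conference}, 2018.

\bibitem{War16} L. Warnke. On the method of typical bounded differences. \emph{Combinatorics, Probability and Computing} 25, 2016. Numbering as in arXiv:1212.5796.

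\end{thebibliography}

\end{document}
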